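# A PROOF OF THE BRACKETING CENTRAL LIMIT THEOREM WITHOUT TRUNCATION

Claude

*Autonomous unpublished manuscript*

Let $\{f(s,\cdot): s\in\mathbf S\}$ be a family of square integrable functions on a probability space, and let $S_n$ be the empirical process which it indexes, formed from an i.i.d. sample. Ossiander (1987) showed that $S_n$ satisfies a central limit theorem when the square root of the metric entropy with $L_2$ bracketing is integrable. A short proof of this theorem is given. Each function is approached from above along a decreasing chain, so that all links have the same sign, and the only tail of a link that matters is sub-Gaussian under a second moment condition alone. No truncation, stratification, symmetrization or Bernstein inequality is used. With one truncation at a fixed level, the argument also gives the usual bracketing maximal inequality.

*AMS subject classifications.* Primary 60F17; secondary 60F05, 60E15.

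*Key words and phrases.* Empirical processes, bracketing, chaining, functional central limit theorems, one-sided inequalities.

**1. Introduction.** This paper gives a short proof of the central limit theorem under metric entropy with $L_2$ bracketing. The probability bound on which it rests is derived from the inequality $e^{-x}\le 1-x+x^2/2$ for $x\ge0$ and a union bound.

Consider i.i.d. random variables $V,V_1,V_2,\dots$ with law $\mu$, and functions $f(s,\cdot)\in L_2(\mu)$ indexed by a totally bounded pseudo-metric space $(\mathbf S,\rho)$, where $\rho$ dominates the $L_2$ distance. Put

$$S_n(s)=n^{-1/2}\sum_{i=1}^n\big(f(s,V_i)-Ef(s,V)\big),\qquad s\in\mathbf S. \tag{1.1}$$

Let $H(\delta)$ be the logarithm of the number of brackets of $L_2$ width $\delta$ needed to cover the family, apart from one null set. The theorem of Ossiander (1987) says that if

$$\int_0^1 H(r)^{1/2}\,dr<\infty, \tag{1.2}$$

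then $S_n$ converges in law, in the sup-norm, to a Gaussian process with uniformly continuous paths. It contains earlier theorems of Jain and Marcus (1975) and Dudley (1978, 1981).

The obstacle to a direct chaining proof is that a sum of variables with only two moments need not have sub-Gaussian tails. Ossiander, adapting a method of Bass (1985), overcame this by what is now called adaptive truncation. A truncation level is attached to each scale, and the chain is stopped, separately at each sample point, when the width of the bracket first exceeds that level. The stopped links and the remainders are then estimated by Bernstein's inequality, with the levels tuned to the entropy.

The shortest proofs known to me are those in van der Vaart and Wellner (1996), Theorem 2.5.6, and van der Vaart (1998), Lemma 19.34 and Theorem 19.5. Both follow this plan. Versions of the same device appear in Pollard (2002), who also gives its history, and in Talagrand (2005), Massart (2007) and van de Geer and Lederer (2013). For its recent use with dependent data, see Dedecker, Kroll, Merlevède and Wendler (2026).

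Our aim is to show that the device is unnecessary for this theorem. To bound the empirical process from above, approximate each function by a decreasing sequence of upper brackets. The function is then its first upper bracket *minus* a sum of nonnegative links. A link can make the process large only if its sample mean falls *below* its expectation. The lower tail of a sum of independent nonnegative variables is sub-Gaussian, with the second moment in the role of the variance, so ordinary chaining applies. A bound from above is enough, because the class of increments $f(s,\cdot)-f(t,\cdot)$ is symmetric.

The separate ingredients are known. The lower tail inequality can be found in Maurer (2003). The nesting of brackets by running minima and the summation of the entropies over scales are in Ossiander (1987). Her chain of lower brackets is in fact monotone, but she symmetrizes the links and estimates both of their tails. Passing to the class of increments is standard; see van der Vaart (1998). The contribution here is to keep the sign of the links and use it in place of truncation. I have not found this argument in the literature.

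Section 2 fixes the notation and relates our assumptions to those of Ossiander. The central limit theorem and its complete proof occupy Section 3. Section 4, which is not needed for that proof, derives the maximal inequality for a fixed sample size. Section 5 contains remarks on the scope of the method and on null sets.

**2. Notation and assumptions.** We take $V_1,V_2,\dots$ to be the coordinates on a countable product of copies of $(\mathbf V,\mathscr V,\mu)$. Outer probability and outer expectation are written $P^*$ and $E^*$. Members of $L_2(\mu)$ are real measurable functions, not equivalence classes, and $\|\cdot\|_2$ is their norm. For $g\in L_2(\mu)$ let

$$G_n(g)=n^{-1/2}\sum_{i=1}^n\big(g(V_i)-Eg(V)\big).$$

The map $G_n$ is linear. Writing $f_s=f(s,\cdot)$, we have $S_n(s)=G_n(f_s)$. Throughout, $f_s\in L_2(\mu)$ and

$$\|f_s-f_t\|_2\le\rho(s,t)\qquad\text{for all }s,t\in\mathbf S. \tag{2.1}$$

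DEFINITION 2.1. A *$\delta$-bracket* is a pair $l,u\in L_2(\mu)$ with $\|u-l\|_2\le\delta$. A family of brackets *covers* $f$ if there is a null set, not depending on $s$, outside which each $f_s$ satisfies $l\le f_s\le u$ for some pair in the family. Let $N(\delta)$ be the least size of a cover by $\delta$-brackets, and set

$$H(\delta)=\ln N(\delta),\qquad J(\delta)=\int_0^\delta H(r)^{1/2}\,dr.$$

The hypothesis of the central limit theorem is

$$(\mathbf S,\rho)\text{ is totally bounded}\quad\text{and}\quad J(1)<\infty. \tag{2.2}$$

Ossiander's entropy $H^B(\delta,\mathbf S,\rho)$ counts covers by $\delta$-brackets which are, in addition, attached to the points of a $\delta$-net for $\rho$. Thus $H\le H^B$, and her condition $\int_0^1(H^B)^{1/2}<\infty$ implies both parts of (2.2). Her proof, like ours, uses the bracketing inequalities for all $s$ at once; see Section 5. We do not need her assumptions of mean zero, joint measurability and separability. The usual textbook statement is the case in which $\mathbf S$ is a class of functions and $\rho$ is the $L_2$ distance. Total boundedness then follows from $J(1)<\infty$.

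Each proof below uses only countably many covers. We delete the union of their null sets from $\mathbf V$ and regard the bracketing inequalities as holding everywhere. A finite cover then supplies a square integrable bound for $\sup_s|f_s|$. Hence $S_n$ takes values in $B(\mathbf S)$, the space of bounded functions on $\mathbf S$ with the sup-norm. For $\varphi\in B(\mathbf S)$ put

$$\|\varphi\|_{(\delta)}=\sup\{|\varphi(s)-\varphi(t)|:\rho(s,t)<\delta\}.$$

Given $\delta>0$, we always write $\delta_k=2^{-k}\delta$. Since $H$ is nonincreasing and $\delta_k=2(\delta_k-\delta_{k+1})$,

$$\delta H(\delta)^{1/2}\le J(\delta),\qquad \sum_{k\ge0}\delta_kH(\delta_k)^{1/2}\le 2J(\delta). \tag{2.3}$$

The chaining will use only the upper half of a bracket.

DEFINITION 2.2. A finite set $\mathscr U\subset L_2(\mu)$ is an *upper $\delta$-net* for a class $\mathscr G\subset L_2(\mu)$ if for each $g\in\mathscr G$ there is a $u\in\mathscr U$ with $g\le u$ and $\|u-g\|_2\le\delta$. Such a $u$ is called an *upper approximation* to $g$.

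**3. The central limit theorem and a one-sided bound.** We state the central limit theorem first, reduce it to a tightness bound, and obtain that bound from a one-sided chaining inequality.

DEFINITION 3.1. Random elements $Y_n$ of $B(\mathbf S)$ *converge in law* to a Borel measurable $Y$ if $E^*\Phi(Y_n)\to E\Phi(Y)$ for every bounded continuous $\Phi:B(\mathbf S)\to\mathbb R$.

We use the standard criterion for this convergence [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8]. Suppose that $(\mathbf S,\rho)$ is totally bounded, that the finite-dimensional distributions of $Y_n$ converge weakly, and that

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P^*\big(\|Y_n\|_{(\delta)}>\eta\big)=0\qquad\text{for every }\eta>0. \tag{3.1}$$

Then $Y_n$ converges in law to a tight process which has the limiting finite-dimensional distributions and $\rho$-uniformly continuous paths. Ossiander's proof ends with a criterion of the same kind, due to Andersen and Dobrić (1987).

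THEOREM 3.1 (Central limit theorem). *Under* (2.1) *and* (2.2), *$S_n$ converges in law in $B(\mathbf S)$ to a tight mean zero Gaussian process $Z$ with $\rho$-uniformly continuous paths and*

$$\operatorname{Cov}(Z(s),Z(t))=\operatorname{Cov}(f_s(V),f_t(V)).$$

PROOF. The multivariate central limit theorem gives the finite-dimensional convergence. Condition (3.1) follows from Theorem 3.2 below: let $\delta\downarrow0$, so that $J(\delta)\to0$, and then let $y\to\infty$. □

THEOREM 3.2 (Tightness). *If* (2.1) *holds and $J(1)<\infty$, then for all $\delta,y>0$,*

$$\limsup_{n\to\infty}P^*\Big(\|S_n\|_{(\delta)}>42J(\delta)+17\delta y^{1/2}\Big)\le\frac{2}{e^y-1}.$$

We start from the known lower tail bound for nonnegative variables [see Maurer (2003)], and include its proof.

LEMMA 3.1 (Lower tail). *If $g\ge0$ and $\|g\|_2\le a$, where $a>0$, then for all $n\ge1$ and $y>0$,*

$$P\big(-G_n(g)>a(2y)^{1/2}\big)\le e^{-y}.$$

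PROOF. For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. So for $\theta>0$,

$$Ee^{-\theta g(V)}\le1-\theta Eg(V)+\theta^2a^2/2\le\exp\{-\theta Eg(V)+\theta^2a^2/2\}.$$

Taking $\theta=\lambda n^{-1/2}$ and using independence gives $Ee^{-\lambda G_n(g)}\le e^{\lambda^2a^2/2}$. Apply Markov's inequality with $\lambda=(2y)^{1/2}/a$. □

The next result holds for every $n$, and it places no bound on the size of the functions.

PROPOSITION 3.1 (One-sided chaining). *Let $\mathscr G\subset L_2(\mu)$ and $\delta>0$. For each $k\ge0$ let $\mathscr U_k$ be an upper $\delta_k$-net for $\mathscr G$, and choose an upper approximation $u_k(g)\in\mathscr U_k$ to each $g\in\mathscr G$. Put*

$$h_k=\ln\operatorname{card}\mathscr U_k,\qquad A=\sum_{k\ge0}\delta_kh_k^{1/2}.$$

*Then for all $n\ge1$ and $y>0$,*

$$P^*\Big(\sup_{g\in\mathscr G}G_n\big(g-u_0(g)\big)>6\big(A+\delta y^{1/2}\big)\Big)\le\frac1{e^y-1}. \tag{3.2}$$

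PROOF OF THEOREM 3.2. Let $\mathscr G=\{f_s-f_t:\rho(s,t)<\delta\}$. Since $\mathscr G=-\mathscr G$,

$$\|S_n\|_{(\delta)}=\sup_{g\in\mathscr G}G_n(g).$$

Take a minimal cover by $\delta_k$-brackets. If $l\le f_s\le u$ and $l'\le f_t\le u'$, then

$$0\le(u-l')-(f_s-f_t)\le(u-l)+(u'-l').$$

The functions $u-l'$ therefore form an upper $2\delta_k$-net for $\mathscr G$, with $h_k\le2H(\delta_k)$. Apply Proposition 3.1 with $2\delta$ in place of $\delta$. By (2.3), $A\le4\sqrt2\,J(\delta)\le6J(\delta)$, so for every $n$,

$$P^*\Big(\sup_{g\in\mathscr G}G_n\big(g-u_0(g)\big)>36J(\delta)+12\delta y^{1/2}\Big)\le\frac1{e^y-1}. \tag{3.3}$$

The functions $u_0(g)$ form a fixed set with at most $e^{2H(\delta)}$ members, and $\|u_0(g)\|_2\le\|g\|_2+2\delta\le3\delta$ by (2.1). Each $G_n(u_0(g))$ thus converges in law to a centered normal variable with variance at most $9\delta^2$. With $x=3\delta(4H(\delta)+2y)^{1/2}$, the normal tail bound gives

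$$\limsup_{n\to\infty}P\Big(\max_{g\in\mathscr G}G_n(u_0(g))\ge x\Big)\le e^{2H(\delta)}e^{-x^2/(18\delta^2)}=e^{-y}. \tag{3.4}$$

By (2.3), $x\le6J(\delta)+5\delta y^{1/2}$. Adding (3.3) and (3.4) proves the theorem. □

PROOF OF PROPOSITION 3.1. For $g\in\mathscr G$ define the chain $w_k$, $k\ge0$, and its links $d_k$, $k\ge1$, by

$$w_k(g)=\min\{u_0(g),\dots,u_k(g)\},\qquad d_k(g)=w_{k-1}(g)-w_k(g).$$

The sequence $w_k(g)$ is nonincreasing, and $g\le w_k(g)\le u_k(g)$. Consequently

$$d_k(g)\ge0,\qquad\|d_k(g)\|_2\le\delta_{k-1},\qquad\|w_k(g)-g\|_2\le\delta_k.$$

The link $d_k(g)$ is determined by $u_0(g),\dots,u_k(g)$. As $g$ varies it therefore runs through at most $e^{\gamma_k}$ functions, where $\gamma_k=h_0+\dots+h_k$. Put

$$x_k=\delta_{k-1}\big(2(\gamma_k+ky)\big)^{1/2}.$$

By Lemma 3.1, outside an event of probability at most

$$\sum_{k\ge1}e^{\gamma_k}e^{-\gamma_k-ky}=\frac1{e^y-1},$$

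we have $-G_n(d_k(g))\le x_k$ for all $k\ge1$ and all $g\in\mathscr G$.

Fix a sample point outside this event. For every $m\ge1$,

$$g-u_0(g)=-\sum_{k=1}^md_k(g)-\big(w_m(g)-g\big).$$

The remainder $w_m(g)-g$ is nonnegative, so discarding its sample values gives

$$-G_n\big(w_m(g)-g\big)\le n^{1/2}\int\big(w_m(g)-g\big)\,d\mu\le n^{1/2}\delta_m.$$

Letting $m\to\infty$ with $n$ fixed, we obtain $G_n(g-u_0(g))\le\sum_{k\ge1}x_k$ for all $g\in\mathscr G$. Finally, $\sum_{k\ge j\vee1}\delta_{k-1}\le4\delta_j$ and $\sum_{k\ge1}k\delta_{k-1}=4\delta$, whence

$$\sum_{k\ge1}x_k\le\sqrt2\sum_{k\ge1}\delta_{k-1}\Big(\sum_{j=0}^kh_j^{1/2}+ky^{1/2}\Big)\le4\sqrt2\,\big(A+\delta y^{1/2}\big).$$

Since $4\sqrt2<6$, this proves (3.2). □

The proof of Theorem 3.1 is now complete.

**4. A maximal inequality.** The textbook proofs also yield a bound for fixed $n$; see van der Vaart (1998), Lemma 19.34. That bound can be recovered from Proposition 3.1. Only the asymptotic step (3.4) has to be replaced, and one truncation from above suffices for this.

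THEOREM 4.1 (Maximal inequality). *Suppose that $J(1)<\infty$, and that $\|f_s\|_2\le\delta$ and $|f_s|\le F$ for all $s$, where $\delta>0$ and $F\in L_2(\mu)$. For $n\ge1$ put $L=1+H(\delta)$ and $b=\delta(n/L)^{1/2}$. Then*

$$E^*\sup_{s\in\mathbf S}|S_n(s)|\le29\delta+17J(\delta)+n^{1/2}\int_{\{F>b\}}F\,d\mu.$$

PROOF. Let $\mathscr G$ consist of the functions $f_s\wedge b$ and $(-f_s)\wedge b$. The map $x\mapsto x\wedge b$ is nondecreasing and $1$-Lipschitz. So, as $(l,u)$ runs through a minimal cover by $\delta_k$-brackets, the functions $u\wedge b$ and $(-l)\wedge b$ form an upper $\delta_k$-net for $\mathscr G$ of size at most $2N(\delta_k)$. By (2.3), $A\le2\delta+2J(\delta)$.

Since $0\le\pm f_s-(\pm f_s)\wedge b\le F\mathbf 1_{\{F>b\}}$, we have

$$\sup_s|S_n(s)|\le R^++M+n^{-1/2}\sum_{i=1}^nF(V_i)\mathbf 1_{\{F(V_i)>b\}}, \tag{4.1}$$

where $R=\sup_gG_n(g-u_0(g))$ and $M=\max_gG_n(u_0(g))$. By (3.2), $P^*(R>6A+6\delta t)\le1\wedge t^{-2}$ for $t>0$. Integrating,

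$$E^*R^+\le6A+12\delta\le24\delta+12J(\delta).$$

Each $u=u_0(g)$ satisfies $u\le b$ and $\|u\|_2\le2\delta$. Let $\lambda=n^{1/2}/b=L^{1/2}/\delta$. Since $e^x\le1+x+x^2$ for $x\le1$, the computation in Lemma 3.1 gives

$$Ee^{\lambda G_n(u)}\le e^{\lambda^2\|u\|_2^2}\le e^{4L}.$$

There are at most $2N(\delta)\le e^L$ such functions $u$. By Jensen's inequality and (2.3),

$$EM\le\lambda^{-1}\ln Ee^{\lambda M}\le5L/\lambda=5\delta L^{1/2}\le5\delta+5J(\delta).$$

Taking outer expectations in (4.1) finishes the proof. □

**5. Remarks.** Lemma 3.1 is the only exponential inequality for sums used in Section 3. Neither the chain nor the thresholds $x_k$ depend on $n$, and the chain is followed to its end at every sample point. This is why the truncation levels, the stopping events and the separate remainder at each scale, which make up most of the earlier proofs, have no counterpart here.

Theorem 3.2 gives the tightness condition from which Ossiander (1987), Section 4, deduces an invariance principle and a law of the iterated logarithm, using the results of Dudley and Philipp (1983). We have not reproved her separate exponential bound for the truncated process (her Theorem 3.4), which the central limit theorem does not require. Nor does the argument give the later extension of Andersen, Giné, Ossiander and Zinn (1988), in which brackets are measured in weak $L_2$. Lemma 3.1 needs the second moments of the links.

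Definition 2.1 requires one null set to serve for all $s$. This is how the almost sure bracketing inequality is used in Ossiander's proof, for instance when she bounds $\sup_s|f_s|$ by a finite sum of brackets. If the processes $S_n$ are themselves separable, the null set may be allowed to depend on $s$. In that case $\|S_n\|_{(\delta)}$ is almost surely a supremum over a countable subset of $\mathbf S$, to which Theorem 3.2 applies.

In general, however, the theorem would be false with null sets depending on $s$, even when $f(\cdot,V)$ is separable. To see this, let $\mu$ be Lebesgue measure on $[0,1]$ and let $C\subset\mathbb R$ be a dense $G_\delta$ set of measure zero. Let $\mathbf S$ consist of the pairs $(x,\varnothing)$ with $x\in[0,1]$, together with the pairs $(q,I)$ with $q\in[0,1]$ rational and $I$ a closed dyadic subinterval of $[0,1]$. Set

$$f((x,\varnothing),v)=\mathbf 1_C(x+v),\qquad f((q,I),v)=\mathbf 1_I(v)-\mu(I),$$

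$$\rho\big((x,I),(x',I')\big)=|x-x'|+\mu(I\,\triangle\,I')^{1/2}.$$

Then $f$ is bounded and jointly measurable, has mean zero, and satisfies (2.1). It is separable with respect to the countable set of pairs $(q,I)$, since an arbitrarily short $I$ can be chosen to contain, or to miss, any given $v$. Each $f_s$ agrees almost everywhere with the centered indicator of an interval, possibly empty. So with null sets depending on $s$, the entropy $H^B(\delta,\mathbf S,\rho)$ would be $O(\ln(1/\delta))$. Yet by Baire's theorem, every sample admits an $x$ with $x+V_i\in C$ for all $i\le n$, and hence $\sup_sS_n(s)\ge n^{1/2}$.

## REFERENCES

ANDERSEN, N. T. and DOBRIĆ, V. (1987). The central limit theorem for stochastic processes. *Ann. Probab.* **15** 164–177.

ANDERSEN, N. T., GINÉ, E., OSSIANDER, M. and ZINN, J. (1988). The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. *Probab. Theory Related Fields* **77** 271–305.

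BASS, R. F. (1985). Law of the iterated logarithm for set-indexed partial sum processes with finite variance. *Z. Wahrsch. verw. Gebiete* **70** 591–608.

DEDECKER, J., KROLL, M., MERLEVÈDE, F. and WENDLER, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

DUDLEY, R. M. (1981). Donsker classes of functions. In *Statistics and Related Topics* 341–352. North-Holland, Amsterdam.

DUDLEY, R. M. and PHILIPP, W. (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. *Z. Wahrsch. verw. Gebiete* **62** 509–552.

JAIN, N. C. and MARCUS, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal.* **19** 216–231.

MASSART, P. (2007). *Concentration Inequalities and Model Selection.* Lecture Notes in Math. **1896**. Springer, Berlin.

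MAURER, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* **4**(1), Article 15.

OSSIANDER, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15** 897–919.

POLLARD, D. (2002). Maximal inequalities via bracketing with adaptive truncation. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 1039–1052.

TALAGRAND, M. (2005). *The Generic Chaining.* Springer, Berlin.

VAN DE GEER, S. and LEDERER, J. (2013). The Bernstein–Orlicz norm and deviation inequalities. *Probab. Theory Related Fields* **157** 225–250.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
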